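# Tight Payment and Approximation Bounds for Greedy Budget Feasible Mechanisms in Mobile Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many crowdsensing auctions scan users by marginal valuation per bid and hire them until a stopping test fails. The ABSee mechanism of Song, Shah-Mansouri, and Wong lets this test use almost the whole budget when the crowd is large. We show that ABSee is not budget feasible: its payments can approach $3/2$ times the budget, and this factor is tight. The largest budget share that the proportional share test can safely use is exactly $2/3$. We then consider all deterministic, truthful, and individually rational mechanisms that hire a prefix of the greedy order without inspecting later users. For non-decreasing submodular valuations and every $\alpha\ge e/(e-1)$, the least worst-case payment at which such a mechanism attains approximation ratio $\alpha$ in large markets is exactly $\frac{1}{\alpha-1}+\alpha\ln\frac{\alpha}{\alpha-1}-1$ times the budget. The best budget feasible ratio in this class is therefore $\alpha^*\approx2.412$. We attain it in polynomial time, improving on the published large-market ratio of $2.582$. All our lower bounds hold for the quality of sensing valuation of ABSee.

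**Index Terms**—Mobile crowdsensing, budget feasible mechanism, crowd factor, approximation ratio, lower bound.

## I. INTRODUCTION

A crowdsensing platform buys measurements from users whose costs are private. A common design sorts the users greedily and hires them while each bid is at most the user's proportional share of $\gamma G$, where $G$ is the budget. Truthfulness requires paying each winner the highest bid with which it would still have won. These payments can exceed the proportional shares, so part of the budget must be held back. The standard choice is $\gamma=1/2$ [3].

Song, Shah-Mansouri, and Wong [1] proposed to hold back less in a large crowd. Their mechanism, ABSee, sets $\gamma=\max\{1/2,\theta\}$, where the *crowd factor* $\theta$ tends to one as single users become negligible. They report an approximation ratio tending to $2e/(e-1)\approx3.16$. Their budget argument assumes that deleting one user changes the hired valuation by at most the valuation of one user.

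In this paper, we determine how far this approach can be taken. The obstacle is that one user of negligible valuation can redirect the rest of the greedy scan. This can be true of every winner at once, and it raises their payments. Our contributions are as follows.

- *Tight payment bound*: For every non-decreasing submodular valuation, the proportional share rule pays less than $\frac32\gamma G$. The constant is tight even as $\theta\to1$. Hence the largest feasible share is $2/3$, and ABSee can overspend by almost 50%, contrary to [1, Theorem 4].
- *Lower bound for all stopping rules*: Consider any deterministic stopping test that uses the users scanned so far, the budget, the number of users, and the largest valuation of a single user. No truthful, individually rational, and budget feasible mechanism of this kind has a large-market ratio below $\alpha^*\approx2.412$.
- *Matching mechanism*: A new stopping test attains $\alpha^*$ in large markets and is budget feasible on every instance. More generally, it attains the optimal tradeoff between payment and ratio in this class for all ratios of at least $e/(e-1)$.

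Section II reviews related work and Section III gives the model. Section IV presents the mechanisms, which are analyzed in Section V. Section VI proves the lower bounds, and Section VII concludes.

## II. RELATED WORK

Singer [2] introduced budget feasible mechanisms and the proportional share rule. Chen *et al.* [3] proved that the share $1/2$ is feasible by comparing the scan after a raised bid with the original winners. Our Lemma 1 refines their argument by charging only the winners that follow the deviating user. Singla and Krause [4] also use a payment factor of two in community sensing.

For large markets, Anari *et al.* [5] obtained ratio 3 in polynomial time and ratio 2 in exponential time. They also proved a lower bound of $e/(e-1)$ for all mechanisms. Jalaly and Tardos [6] obtained $1+e/(e-1)\approx2.582$, the best published polynomial-time ratio known to us. They combine the share test with an estimate of the optimum computed from the other users. Without the large-market assumption, Han and Lu [7] obtained ratio $3.796$, which we do not improve. Table I compares the large-market results.

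**TABLE I. Large-market ratios for non-decreasing submodular valuations**

| Mechanism | Ratio | Remark |
|---|---|---|
| Share $1/2$ [3], [5], [6] | $3$ | Polynomial time |
| ABSee [1] | $3.16$ (reported) | Pays up to $1.5G$ (Corollary 1) |
| [6] | $2.582$ | Polynomial time |
| Share $2/3$ (this paper) | $2.5$ | Optimal among fixed shares |
| Certificate rule (this paper) | $2.412$ | Optimal among stopping mechanisms |
| [5], [6] | $2$ | Exponential time |

Our new test uses an upper bound on the optimum that goes back to Nemhauser *et al.* [8]. Leskovec *et al.* [9] used such bounds as data-dependent certificates. McMeel and Yoshida [10] showed that deleting one element can change much of a greedy solution. Our construction needs this to happen for nearly all winners, with prescribed effects on their payments. Lemma 3 adapts the usual tight example for greedy maximum coverage.

## III. SYSTEM MODEL

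### A. Auction Framework

Each user $u$ in a set $\mathcal N$ of size $N$ has a private cost $c_u>0$ and bids $b_u>0$. The platform has a budget $G$ and a non-decreasing submodular valuation $V$ with $V(\emptyset)=0$. We write
$$V_u(\mathcal A)=V(\mathcal A\cup\{u\})-V(\mathcal A),\qquad V^{\max}=\max_u V(\{u\})>0.$$

A mechanism selects winners $\mathcal S$ and payments $p_u$. A user's utility is its payment, less its cost if it wins. The mechanism is *truthful* if bidding $c_u$ is a dominant strategy. It is *individually rational* if this bid gives non-negative utility, and *budget feasible* if $\sum_u p_u\le G$ always holds.

We denote by $\mathrm{opt}$ the largest valuation of a set of total cost at most $G$. As in [1], the crowd factor is $\theta=1-V^{\max}/V(\mathcal S)$.

### B. Quality of Sensing

In [1], user $u$ can perform a set $\Gamma_u$ of tasks and has a quality indicator $q_u>0$. Task $\tau$ has a weight $\mu_\tau>0$, and
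$$V(\mathcal A)=\sum_\tau \mu_\tau\log\Big(1+\sum_{u\in\mathcal A:\,\tau\in\Gamma_u}\frac1{q_u}\Big).\tag{1}$$

Our lower bounds use a special case. Given weights $\omega_\tau>0$, let $V^q$ be (1) with all $q_u=q$ and $\mu_\tau=\omega_\tau/\log(1+1/q)$. A task performed by exactly one user contributes $\omega_\tau$. As $q\to0$, $V^q$ converges to the coverage function $V^0$, which is the total $\omega$-weight of the tasks performed at least once.

### C. Problem Formulation

The *density* of $u$ at $\mathcal A$ is $V_u(\mathcal A)/b_u$. The *greedy order* $x_1,x_2,\dots$ repeatedly selects a remaining user of maximum density, with ties broken by index. Let
$$\mathcal S_j=\{x_1,\dots,x_j\},\quad v_j=V(\mathcal S_j),\quad m_j=v_j-v_{j-1},\quad \lambda_j=m_j/b_{x_j}.$$
Submodularity implies that $\lambda_j$ is non-increasing. Under truthful bids, it also gives
$$\mathrm{opt}\le v_{j-1}+G\lambda_j\quad\text{for every } j.\tag{2}$$

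There are finitely many orders, and an order that is not greedy for $V^0$ fails by a strict inequality. We therefore have the following fact.

**Fact 1.** *Fix the tasks, weights, and bids. For all sufficiently small $q$, the greedy order of $V^q$ is a greedy order of $V^0$ under some tie-breaking.*

**Definition 1.** *A* stopping mechanism *is a deterministic mechanism whose winners form a prefix of the greedy order. Whether $x_j$ wins is determined by $G$, $N$, $V^{\max}$, the identities and bids of $x_1,\dots,x_j$, and the restriction of $V$ to $\mathcal S_j$.*

Neither the payment rule nor the running time is restricted. Since the crowd factor of each prefix is available, the test may use it in any way.

**Definition 2.** *The* large-market ratio *of a mechanism is the limit, as $\kappa\to0$, of the supremum of $\mathrm{opt}/V(\mathcal S)$ over instances with $V^{\max}\le\kappa\,\mathrm{opt}$.*

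Our goal is to find the least large-market ratio of a truthful, individually rational, and budget feasible stopping mechanism.

## IV. TWO GREEDY STOPPING MECHANISMS

The *threshold bid* of a user is the supremum of its winning bids, with the other bids fixed. We use the following form of Myerson's characterization [11].

**Proposition 1.** *Suppose that a winner still wins after lowering its bid. Then paying threshold bids to winners and nothing to losers is truthful and individually rational. Conversely, a truthful and individually rational mechanism makes non-negative payments, and it pays each winner at least any bid with which that user would also win.*

For the converse, a user that wins with bid $b'$ is paid at least $b'$, and it can obtain this payment by reporting $b'$.

The *proportional share mechanism* $\mathrm{PS}(\gamma)$, for $0<\gamma\le1$, hires $x_j$ if
$$v_j\le\gamma G\lambda_j.\tag{3}$$
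ABSee iterates $\mathrm{PS}(\cdot)$ from an initial share $\theta^{(1)}\in(0,1)$, each time using the crowd factor of the previous winners as the new share. At the resulting fixed point $\theta$, it sets $\tilde\theta=\max\{1/2,\theta\}$. It then outputs the winners and threshold bids of $\mathrm{PS}(\tilde\theta)$ [1, (12) and (15)].

The *certificate mechanism* $\mathrm{CS}(\alpha)$, for $\alpha>1$, keeps the best of the bounds (2) seen so far. It hires $x_j$ if
$$\alpha v_j\le U_j,\qquad U_j=\min_{l\le j}\,(v_{l-1}+G\lambda_l).\tag{4}$$

Both mechanisms pay threshold bids. In both, passing the test at position $j$ implies passing it at all earlier positions, and a user with zero marginal valuation fails.

We give a walk-through example of how a threshold bid can exceed a proportional share. Take coverage tasks $A,Z,B,C$ with weights $29,1,10,20$, and let $\gamma G=62$.

- User 1 performs $\{A,Z\}$ and bids $30$.
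- User 2 performs $\{B,C\}$ and bids $31$.
- User 3 performs $\{Z,B\}$ and bids $11.2$.

$\mathrm{PS}(\gamma)$ hires users 1 and 2, and each has a proportional share of $31$. Now let user 1 raise its bid. The task $Z$ is then still open, so user 3 overtakes user 2 and removes a third of its valuation. User 1 comes next and passes (3) with any bid below $44.95$. The total payment is $44.95+31>62$. Section VI turns this small switch into a cascade.

## V. MECHANISM ANALYSIS

### A. Properties

**Theorem 1.** *$\mathrm{PS}(\gamma)$ and $\mathrm{CS}(\alpha)$ are truthful, individually rational, and computationally efficient.*

*Proof.* Suppose that a winner $x_j$ lowers its bid. It takes a position $l\le j$ with predecessors $\mathcal S_{l-1}$, and its density there is at least $\lambda_l$. The new prefix has valuation at most $v_j$, and the new certificate is at least $U_l\ge U_j$. Both tests are therefore preserved, and Proposition 1 applies.

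To compute the threshold bid of $u$, compute the greedy order without $u$. The bids that insert $u$ at a given position form an explicit interval. On that interval, the test either always fails or is an explicit upper bound on the bid. Thus $O(N^3)$ evaluations of $V$ suffice in total. ■

### B. Total Payment and Approximation Ratio

**Lemma 1.** *Suppose that the winners always form a prefix of the greedy order, and that every winner $x_j$ satisfies $v_j\le g\lambda_j$ for a fixed $g$. If the winners are $\mathcal S_w\ne\emptyset$, their threshold bids sum to at most*
$$g+\frac1{v_w}\sum_{l=1}^w b_{x_l}v_{l-1}.\tag{5}$$

*Proof.* Let $x_j$ raise its bid to $b'$ and still win. The first $j-1$ positions are unchanged, so its new set of predecessors $\mathcal Q$ contains $\mathcal S_{j-1}$. Put $\lambda'=V_{x_j}(\mathcal Q)/b'$.

Since $x_j$ is selected at $\mathcal Q$, we have $V_{x_l}(\mathcal Q)\le\lambda'b_{x_l}$ for $j<l\le w$. Since it wins, $V(\mathcal Q\cup\{x_j\})\le g\lambda'$. Submodularity gives
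$$v_w\le V(\mathcal Q\cup\{x_j\})+\sum_{l=j+1}^{w}V_{x_l}(\mathcal Q)\le\lambda'\Big(g+\sum_{l=j+1}^{w}b_{x_l}\Big).$$
As $V_{x_j}(\mathcal Q)\le m_j$, it follows that
$$b'\le\frac{m_j}{v_w}\Big(g+\sum_{l=j+1}^{w}b_{x_l}\Big).$$
Summing over $j$ and exchanging the two sums yields (5). ■

**Theorem 2.** *On every instance, $\mathrm{PS}(\gamma)$ pays less than $\frac32\gamma G$. Its large-market ratio is $1+1/\gamma$. In particular, $\mathrm{PS}(2/3)$ is budget feasible and has large-market ratio $5/2$.*

*Proof.* Apply Lemma 1 with $g=\gamma G$. Each winner satisfies $b_{x_l}\le m_l/\lambda_w\le gm_l/v_w$. Moreover,
$$\sum_l m_lv_{l-1}=\frac12\Big(v_w^2-\sum_l m_l^2\Big)<\frac{v_w^2}2.$$
Hence (5) is less than $3g/2$.

The upper bound on the ratio is [6, Lemma 3.2]. Indeed, (2) at the first loser gives $\mathrm{opt}\le v_w+(v_w+V^{\max})/\gamma$, and $v_w\ge\mathrm{opt}$ if there is no loser.

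For tightness, take users of valuation one on disjoint tasks. Let $k$ of them have negligible costs, and let many others have costs just above $\gamma G/(k+1)$. Only the first $k$ are hired, while $\mathrm{opt}\ge k(1+1/\gamma)-O(1)$. ■

For $\alpha>1$, define
$$\varphi(\alpha)=\frac1{\alpha-1}+\int_0^1\frac{t\,dt}{\alpha-t}=\frac1{\alpha-1}+\alpha\ln\frac{\alpha}{\alpha-1}-1.$$
This function is continuous and strictly decreasing. Let $\alpha^*\approx2.4116$ be the solution of $\varphi(\alpha^*)=1$.

**Theorem 3.** *On every instance, $\mathrm{CS}(\alpha)$ pays at most $\varphi(\alpha)G$ and satisfies $\mathrm{opt}\le\alpha(V(\mathcal S)+V^{\max})$. In particular, $\mathrm{CS}(\alpha^*)$ is budget feasible. Its ratio is at most $\alpha^*(2-\theta)$ when $\mathcal S\ne\emptyset$, and at most $\alpha^*$ in large markets.*

*Proof.* A winner satisfies $\alpha v_j\le v_j+G\lambda_j$, so Lemma 1 applies with $g=G/(\alpha-1)$. The test for $x_w$ gives $\alpha v_w\le v_{l-1}+G\lambda_l$ for all $l\le w$. Thus $b_{x_l}\le Gm_l/(\alpha v_w-v_{l-1})$, and
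$$\frac1{v_w}\sum_l b_{x_l}v_{l-1}\le\frac G{v_w}\sum_l\frac{m_lv_{l-1}}{\alpha v_w-v_{l-1}}\le G\int_0^1\frac{t\,dt}{\alpha-t}.$$
The last step compares a left Riemann sum with the integral of an increasing function. This proves the payment bound.

If all users win, then $V(\mathcal S)\ge\mathrm{opt}$. Otherwise, (2) and the failed test give
$$\mathrm{opt}\le U_{w+1}<\alpha v_{w+1}\le\alpha(v_w+V^{\max}).\qquad■$$

## VI. LOWER BOUNDS

### A. The Grid Instance

Fix integers $d_1>d_2>\dots>d_K\ge1$ with $d_1\ge7$, and let $\varepsilon=1/(4d_1)$. The instance has $K$ blocks. Block $k$ contains tasks $(k,c,t)$ of weight one, for $1\le c\le6$ and $1\le t\le d_k$. We call $t$ the *level* of the task. The block also contains six *link* tasks $(k,c)$ of weight $\varepsilon$. Its users are as follows.

| User | Tasks | Cost |
|---|---|---|
| Column $(k,c)$ | $(k,c,t)$ for all $t$, and link $(k,c)$ | $1$ |
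| Row $(k,t)$, $t<d_k$ | Level $t$ of block $k$ | $6/(t+\frac12)$ |
| Switch $k$, $k\ge2$ | Level $d_k$ of block $k$, and the links of block $k-1$ | $(6+\frac\varepsilon2)/(d_k+\varepsilon)$ |

Let $\Omega=6\sum_k(d_k+\varepsilon)$ be the total weight. Let $C_k=6(K-k)$ be the total cost of the columns after block $k$. Note that $V^{\max}=d_1+\varepsilon$.

Each block can be bought by columns or by rows. If even one column of the preceding block is missing, the switch is selected and the block is bought by rows. This in turn activates the next switch.

**Lemma 2.** *The following hold for $V^0$ under any tie-breaking.*

*(a) Under truthful bids, the greedy order starts with the $6K$ columns, block by block.*

*(b) Let $h$ be an integer with $d_1/5\le h<d_K$, and let one column $u$ of block $k$ bid $d_k/h$. The order starts with the other columns of blocks $1,\dots,k$, block by block. It continues with the switches $l>k$ and the rows $(l,t)$ with $l>k$ and $t\ge h$, in some order. The next user is $u$, with density at least $h$. The prefix $\mathcal P$ ending in $u$ satisfies*
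$$\Omega-(h-1)C_k-1\le V^0(\mathcal P)\le\Omega-(h-1)C_k.\tag{6}$$

*Proof.* See Appendix A. ■

### B. Proportional Share and the Crowd Factor

**Theorem 4.** *For every $\gamma\in(0,1]$ and $\eta>0$, there is an instance with valuation (1) and crowd factor at least $1-\eta$ on which $\mathrm{PS}(\gamma)$ pays more than $(\frac32-\eta)\gamma G$. Hence $\mathrm{PS}(\gamma)$ is budget feasible if and only if $\gamma\le2/3$.*

*Proof.* Take $d_k=K^2-k$, and choose $G$ so that $g=\gamma G=6(K+2)$. Then $6K^3-O(K^2)\le\Omega\le6K^3$, and $\Omega/g+2<d_K$ for large $K$. By Lemma 2(a), the last column passes (3) strictly. Thus all columns win, and $\theta=1-O(1/K)$.

Put $h_k=\lfloor\Omega/(g+C_k)\rfloor+2$. Uniformly in $k$,
$$h_k=(1+o(1))\frac{K^2}{2-k/K},\qquad d_1/5\le h_k<d_K.$$
If a column of block $k$ bids $d_k/h_k$, then (6) gives $V^0(\mathcal P)<gh_k$, so it still wins. The total payment is therefore at least
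$$\sum_{k=1}^K\frac{6d_k}{h_k}=(1+o(1))\sum_{k=1}^K6\Big(2-\frac kK\Big)=\Big(\frac32+o(1)\Big)g.$$
Only finitely many bid profiles were used, and each test was passed strictly. By Fact 1, the conclusion holds for $V^q$ when $q$ is small. The final claim follows with Theorem 2. ■

**Corollary 1.** *ABSee always pays less than $\frac32G$. For every initial share $\theta^{(1)}$ and every $\eta>0$, it pays more than $(\frac32-\eta)G$ on some instance with valuation (1) and crowd factor at least $1-\eta$.*

*Proof.* The first claim follows from Theorem 2. For the second, fix $\gamma<1$ close to one and use the preceding instance. Any pass with share at least $\min\{\theta^{(1)},\gamma\}$ hires $\Theta(K)$ columns. For large $K$, every iterate after the first is therefore $1-O(1/K)\ge\gamma$, and $\tilde\theta\ge\gamma$. A bid that wins in $\mathrm{PS}(\gamma)$ also wins in $\mathrm{PS}(\tilde\theta)$. Hence ABSee pays at least $(\frac32-o(1))\gamma G$. ■

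The step that fails in the proof of [1, Theorem 4] is the assertion that deleting a winner lowers the hired valuation by at most $V^{\max}$. Here, deleting one column of the first block lowers it from about $\Omega$ to about $\Omega/2$.

### C. Arbitrary Stopping Rules

A stopping mechanism cannot rule out that the certificate in (4) is nearly attained by users it has not yet seen. The next lemma makes this precise.

**Lemma 3.** *Fix an instance with valuation $V^0$, a set $\mathcal P$ of users, and a number $U>V^0(\mathcal P)$. Assume the following.*

1. *Under any tie-breaking, the greedy order starts with the users of $\mathcal P$, and $U<v_{l-1}+G\lambda_l$ for all $l\le|\mathcal P|$.*
2. *A user of $\mathcal P$ attains $V^{\max}$.*
3. *At least $U/V^{\max}$ users outside $\mathcal P$ have no tasks.*

*Then there is a second instance with the same $G$, $N$, and $V^{\max}$ such that the following holds for all sufficiently small $q$. Under $V^q$, its optimum is at least $U$, and the two instances have the same first $|\mathcal P|$ users in the same order, with the same bids and the same restriction of the valuation to $\mathcal P$.*

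*Proof.* See Appendix B. ■

**Theorem 5.** *Let $\alpha\ge e/(e-1)$. Consider a truthful and individually rational stopping mechanism whose large-market ratio on valuations (1) is at most $\alpha$. For every $\eta>0$, it pays more than $(\varphi(\alpha)-\eta)G$ on some instance with valuation (1) and crowd factor at least $1-\eta$. If the mechanism is budget feasible, its large-market ratio is therefore at least $\alpha^*$.*

*Proof.* Choose $\beta>\alpha$ with $\varphi(\beta)>\varphi(\alpha)-\eta$, and put $L=\ln\frac\beta{\beta-1}<1$. We use the grid instance with
$$G=\frac{6K}L,\qquad d_k=\lfloor K^2e^{-Lk/K}\rfloor,$$
together with $\lceil6\beta K\rceil$ users who have no tasks. For large $K$, the $d_k$ are strictly decreasing. All error terms below are uniform in the block index.

Let $\Omega_0=GK^2/\beta$ and $g=G/(\beta-1)$. Summing the geometric series and using $1-e^{-L}=1/\beta$, we obtain
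$$\Omega=\Omega_0+O(K^2),\qquad 6\sum_{s<l}d_s+Gd_l=\beta\Omega_0+O(K^2)\quad(1\le l\le K).\tag{7}$$

Define $h_k=\lfloor\Omega_0/(g+C_k)\rfloor-1$. Since $\Omega_0/g=K^2e^{-L}$, we have $h_k<d_K$. Also,
$$\frac{K^2(g+C_k)}{\Omega_0}\le e^L+\frac{L}{1-e^{-L}}<e+\frac e{e-1}<5,$$
so $h_k\ge d_1/5$ for large $K$. Thus Lemma 2(b) applies with $h=h_k$.

We consider two kinds of bid profiles. In the first, bids are truthful and $\mathcal P$ is the set of all columns. In the second, a column $u$ of block $k$ bids $d_k/h_k$ and $\mathcal P$ is the prefix ending in $u$. We claim that in both cases
$$V^0(\mathcal P)=\Theta(K^3),\qquad v_{j-1}+G\lambda_j\ge\beta V^0(\mathcal P)-O(K^2)\quad(j\le|\mathcal P|).\tag{8}$$

Suppose first that $x_j$ is a truthful column of block $l$. All columns of earlier blocks precede it, and $\lambda_j\ge d_l$. The inequality in (8) then follows from (7) and $V^0(\mathcal P)\le\Omega$. This settles the first kind of profile.

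For the second kind, the definition of $h_k$ gives $\Omega-C_kh_k=gh_k+O(K^2)$. By (6),
$$V^0(\mathcal P)=gh_k+O(K^2)=\Theta(K^3).$$
It remains to consider a position $j\le|\mathcal P|$ after the truthful columns of blocks $1,\dots,k$. Each of the $C_k$ columns in later blocks has marginal valuation at most $\lambda_j$, and $u$ has marginal valuation at most $V^{\max}$. The columns cover all tasks, so
$$\Omega\le v_{j-1}+V^{\max}+C_k\lambda_j.$$
Since $G>C_k$, $\lambda_j\ge h_k$, and $g+G=\beta g$, we get
$$v_{j-1}+G\lambda_j\ge\Omega-V^{\max}+(G-C_k)h_k=\beta gh_k-O(K^2).$$
This proves (8).

Now apply Lemma 3 with $U=\frac{\alpha+\beta}2V^0(\mathcal P)$. Condition 1 follows from (8) for large $K$. Condition 2 holds because $\mathcal P$ contains a column of the first block. Condition 3 holds because $U\le\beta\Omega\le6\beta KV^{\max}$.

Suppose that the last user of $\mathcal P$ loses. By Definition 1, it also loses in the second instance, whose winners are then contained in $\mathcal P$. That instance has $V^{\max}/\mathrm{opt}=O(1/K)$, and its ratio is at least $U/V^q(\mathcal P)$, which tends to $(\alpha+\beta)/2$ as $q\to0$. This contradicts the large-market ratio $\alpha$ when $K$ is large and $q$ is small. For each $K$ there are finitely many profiles, so one value of $q$ serves all of them.

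Consequently, all columns win under truthful bids, and $\theta=1-O(1/K)$. Each column of block $k$ would also win with the bid $d_k/h_k$. By Proposition 1, the total payment is at least
$$\begin{aligned}\sum_{k=1}^K\frac{6d_k}{h_k}&=(1+o(1))\sum_{k=1}^K\frac{6d_k(g+C_k)}{\Omega_0}\\&=(1+o(1))\Big(g+\beta G\int_0^Le^{-s}(L-s)\,ds\Big)\\&=(1+o(1))\,G\Big(\frac1{\beta-1}+\beta L-1\Big)=(\varphi(\beta)+o(1))G.\end{aligned}$$
This proves the payment bound. Since $\varphi(\alpha)>1$ for $\alpha<\alpha^*$, the last claim follows. ■

Theorems 3 and 5 determine the tradeoff exactly for $\alpha\ge e/(e-1)$. For example, ratio 2 requires a worst-case payment of $\varphi(2)G=(2\ln2)G\approx1.386G$. The ratio $2e/(e-1)$ reported in [1] is attainable with payments below $0.67G$.

## VII. CONCLUSION

A large crowd does not make the greedy scan stable. The proportional share rule can use two thirds of the budget and no more, even as the crowd factor approaches one. Among deterministic mechanisms that stop the greedy scan without looking ahead, the optimal large-market ratio is $\alpha^*\approx2.412$, and the certificate mechanism attains it.

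The restriction on looking ahead matters, since the exponential-time mechanism of [6] hires a greedy prefix and has large-market ratio 2. Our lower bound also does not cover mechanisms that skip users or randomize. Finding the optimal ratio of randomized stopping rules is a natural next step.

## APPENDIX

### A. Proof of Lemma 2

We first record the densities. A column of block $k$ has density $d_k+\varepsilon$ while all its tasks are open. A row $(k,t)$ has density $t+\frac12$ while all its tasks are open. Suppose that level $d_k$ of block $k$ is open and that $a$ links of block $k-1$ are open. Then switch $k$ has density
$$\frac{6+a\varepsilon}{6+\varepsilon/2}\,(d_k+\varepsilon).$$
This is below $d_k+\varepsilon$ if $a=0$, and above it if $a\ge1$. It is always below $(1+\varepsilon)(d_k+\varepsilon)<d_k+1$.

(a) Suppose that the users selected so far are all columns of blocks before $k$ and at most five columns of block $k$. A remaining column of block $k$ has density $d_k+\varepsilon$. All other users have smaller density:

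- The remaining users of earlier blocks have density zero.
- The rows of block $k$ have density at most $d_k-\frac12$.
- Switch $k$ has no open link.
- The users of later blocks have density below $d_{k+1}+1\le d_k$.

The claim follows by induction.

(b) As long as no row or switch of block $k$ is selected, the marginal valuation of $u$ is $d_k$ or $d_k+\varepsilon$. Its density then lies in $[h,h+\varepsilon)$, which is below $d_K$. By the argument for (a), the other columns of blocks $1,\dots,k$ are selected first. After that, each row or switch of block $k$ has only one open task. Its density is less than $(d_1+1)/6<d_1/5\le h$.

Let $\mathcal R$ consist of the switches $l>k$ and the rows $(l,t)$ with $l>k$ and $t\ge h$. These users have pairwise disjoint task sets, so selecting some of them does not change the densities of the others. Switch $k+1$ has the open link of $u$, and each later switch has six open links. Thus switch $l$ has density above $d_l+\varepsilon$, and every member of $\mathcal R$ has density at least $h+\frac12$.

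Suppose that only members of $\mathcal R$ have been selected since the columns. Consider a column of a block $l>k$, and let $t$ be the highest open level of that block. The column has density at most $t+\varepsilon$. If $t\ge h$, the member of $\mathcal R$ that covers level $t$ is still available and has strictly larger density. If $t<h$, the column has density below $h$. The rows below level $h$ also have density below $h$.

Hence the scan selects members of $\mathcal R$ until none remains. At that point, $u$ is the only user of density at least $h$, so it is selected next.

The tasks still open are levels $1,\dots,h-1$ of the blocks after $k$, and possibly the links of block $K$. Their weights are $(h-1)C_k$ and at most $6\varepsilon<1$, which proves (6). ■

### B. Proof of Lemma 3

Let $R\ge U/V^{\max}$ be the number of users outside $\mathcal P$ with no tasks, and call them *rivals*. Keep only the tasks that users of $\mathcal P$ can perform, and add a new task of weight $U-V^0(\mathcal P)$. Split every task into $R$ copies of equal weight.

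Each user of $\mathcal P$ keeps its bid and performs all copies of its tasks. Rival $i$ performs the $i$th copy of every task, and its cost and bid are $G/R$. All other users have no tasks.

For every $q$, the restriction of $V^q$ to $\mathcal P$ is unchanged. Each rival has valuation $U/R\le V^{\max}$, so $V^{\max}$ is unchanged by Condition 2. Together, the rivals cost $G$ and perform each copy exactly once. Hence the optimum is at least $U$.

Let $x_1,x_2,\dots$ be the greedy order of the first instance under $V^q$. By Fact 1 and Condition 1, for small $q$ it starts with $\mathcal P$, and the $V^0$-density of $x_l$ at $\mathcal S_{l-1}$ strictly exceeds $(U-V^0(\mathcal S_{l-1}))/G$ for every $l\le|\mathcal P|$. The latter is the $V^0$-density of each rival at $\mathcal S_{l-1}$ in the second instance. These finitely many strict inequalities persist under $V^q$ for small $q$.

The densities of the users of $\mathcal P$ agree in the two instances, and ties are broken by index. By induction on $l$, the second instance also selects $x_1,\dots,x_{|\mathcal P|}$ first. ■
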